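# Optimal Subgroups by Sorting: A Short Proof for Every Support Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery looks for a part of a population in which a target variable behaves unusually. Yang et al. (2026) recently described the subgroups of largest Kullback–Leibler (KL) divergence under a minimum support constraint. When the feature space consists of finitely many homogeneous, divisible *atoms*, some optimal subgroup splits at most one of them. Their proof finds a maximizer by compactness, then removes its fractional atoms by repeated exchanges, with two cases at each step. We prove the same theorem, under the same assumptions, by sorting the atoms once. Given any feasible subgroup, rank the atoms by their mean of its log-likelihood ratio, and take them in that order until the support threshold is met. One chain of inequalities shows that the result deviates at least as much. The only analytic inequality needed is $\log u\le u-1$, and its equality case gives the accompanying necessity result.

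## 1 Introduction

In subgroup discovery, an analyst has features $X$ and a target $Y$, and wants a set of feature values on which $Y$ has an atypical distribution. An insurer, for instance, may look for a class of policies whose claim sizes differ from those of the whole portfolio. The *deviation* of such a set $Q$ is the KL divergence from the law of $Y$ given $X\in Q$ to the overall law of $Y$. Its *support* is $P(X\in Q)$, which the analyst requires to be at least some $\alpha$.

**The structure theorem.** Yang et al. [1] solve this problem structurally when the conditional law of $Y$ is constant on each of finitely many atoms. Their main theorem provides, for each $\alpha$, an optimal subgroup in which every atom, with at most one exception, is taken whole or left out.

**The existing proof repairs an unknown optimum.** The argument of [1] first encodes subgroups as vectors of masses, and obtains an optimal vector from continuity of the objective on a compact set. It then moves mass between two fractional atoms. If their laws differ, strict convexity of the divergence gives a contradiction. If their laws agree, the mass is moved until one atom is full or empty. This is repeated until at most one fractional atom is left.

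**Our approach.** We compare an *arbitrary* feasible subgroup $Q$ with an explicit competitor. The deviation of $Q$ is the mean over $Q$ of a score that is constant on each atom. Let $G$ be the top $\alpha$ of the population by this score. Then

$$
\text{deviation of }Q\;=\;\text{mean score on }Q\;\le\;\text{mean score on }G\;\le\;\text{deviation of }G,
$$

where the last step is Gibbs' inequality. The set $G$ splits at most one atom and depends only on an ordering of the atoms. There are finitely many orderings, so the best of them gives an optimal subgroup.

**Contributions.**

- We give a self-contained proof of the main theorem of [1] (Theorem 3.4). Existence and structure come from the same inequality, so no continuity, compactness, exchange argument, case distinction or iteration is needed.
- We recover the necessity result of [1] from the equality case of Gibbs' inequality (Corollary 3.5).
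- The proof fixes the mass of the fractional atom, which the statement in [1] leaves free, and gives an explicit step for improving a subgroup (Section 4).

## 2 Related work

The theorem, its corollary and the model are those of Yang et al. [1, Theorem 3.5 and its corollary], and theirs is the only published proof we know. Our proof of the corollary keeps their two-atom exchange. Our proof of the theorem does not use it.

The closest precedents for our method concern decision trees. Breiman et al. [2] showed that, for two classes, an optimal split is found by sorting categories by class probability. Chou [3] proved a nearest-neighbor condition for optimal partitions and derived a $K$-means-like algorithm. Burshtein et al. [4] showed that partitions minimizing a concave impurity can be taken to be separated by hyperplanes. From this line we borrow the idea of freezing the distribution of the current solution and optimizing the resulting linear objective.

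The linear step is also classical. It is the Neyman–Pearson argument [5], or equivalently Dantzig's greedy rule for the fractional knapsack [6]. The same step describes worst-case subpopulations of a prescribed size [7]. Sorting likewise underlies linear-time subset scanning [8] and ordering-based bounds in subgroup discovery [9]. We claim none of these ingredients as new. Our contribution is to combine them into a direct proof of the theorem of [1].

## 3 Theory

Let $(X,Y)$ take values in arbitrary measurable spaces $\mathcal X$ and $\mathcal Y$, and write $\mu(Q)=P(X\in Q)$. A subgroup is a measurable $Q\subseteq\mathcal X$ with $\mu(Q)>0$. We write $P_Y$ for the law of $Y$ and $P_Q$ for its law given $X\in Q$. Since $P_Q\le P_Y/\mu(Q)$, there is a density $r_Q=dP_Q/dP_Y$ with values in $[0,1/\mu(Q)]$. The deviation

$$
d(Q)=\mathrm{KL}(P_Q\,\|\,P_Y)=\int\log r_Q\,dP_Q=\int r_Q\log r_Q\,dP_Y
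$$

is finite, because the last integrand is bounded. Throughout, $\log 0=-\infty$ and $0\cdot(-\infty)=0$.

**The model and the problem.** We recall the setting of [1].

**Definition 3.1 (Partition-based Model with Divisible Atoms).** The space $\mathcal X$ is partitioned into measurable atoms $S_1,\dots,S_m$ of masses $\pi_i=\mu(S_i)>0$. For all $x\in S_i$, the law of $Y$ given $X=x$ is the same law $P_i$. Each $S_i$ has measurable subsets of every mass in $[0,\pi_i]$.

In this model the law of total probability reads

$$
P_Q=\sum_{i=1}^m w_i(Q)\,P_i,\qquad w_i(Q)=\frac{\mu(Q\cap S_i)}{\mu(Q)},\qquad \sum_{i=1}^m w_i(Q)=1. \tag{1}
$$

**Definition 3.2 (Feasible and Optimal Subgroups).** Fix $\alpha\in(0,1)$. A subgroup $Q$ is *feasible* if $\mu(Q)\ge\alpha$. It is *optimal* if it is feasible and no feasible subgroup has larger deviation.

**A finite list of candidates.** Each ordering of the atoms gives one natural way of meeting the threshold.

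**Definition 3.3 (Filled Subgroups).** Given an ordering of the atoms, find the first atom at which the cumulative mass is at least $\alpha$. Take all earlier atoms whole, and add a piece of this atom that brings the mass to exactly $\alpha$. Such a piece exists by divisibility, and we fix one for each ordering. The resulting sets, at most $m!$ in number, are the *filled subgroups*.

The main result says that these candidates are enough. Complete proofs are in Appendix A.

**Theorem 3.4 (Main Result: Some Filled Subgroup Is Optimal).** *Assume the model of Definition 3.1 and let $\alpha\in(0,1)$. For every feasible $Q$ there is a filled subgroup $G$ with $d(Q)\le d(G)$. Consequently there is an optimal subgroup of the form*

$$
Q^*=\Big(\bigcup_{i\in\mathcal I}S_i\Big)\cup S_k',\qquad k\notin\mathcal I,\quad S_k'\subseteq S_k,
$$

*with $\mu(Q^*)=\alpha$.*

The last sentence, without the additional conclusion $\mu(Q^*)=\alpha$, is the main theorem of [1].

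**Corollary 3.5 (Necessity).** *If, in addition, $P_1,\dots,P_m$ are pairwise distinct, then every optimal $Q$ has $0<\mu(Q\cap S_i)<\pi_i$ for at most one $i$. Thus, up to a null set, $Q$ consists of whole atoms and at most one fractional atom.*

*Remark 3.6 (Comparison with a Vertex Argument).* The proof in [1] could also be shortened by quoting convex geometry. The feasible weight vectors form the polytope $\{w:\sum_i w_i=1,\ 0\le w_i\le\pi_i/\alpha\}$. One would then use three facts: the divergence is convex in $w$; a convex function on a polytope attains its maximum at a vertex [10, §32]; and a vertex of this polytope has at most one coordinate strictly between its bounds. This relocates the work, since the second fact supplies existence and the third is the exchange argument again. Our proof needs no facts about polytopes, and convexity enters only through $\log u\le u-1$.

## 4 Improving a subgroup at any support threshold

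The proof constructs $G$ from $Q$ in two steps.

**Step 1: Scoring the atoms.** Compute $c_i=\int\log r_Q\,dP_i$ for each atom.

**Step 2: Sorting and filling.** Order the atoms by nonincreasing score, breaking ties in any way, and return the filled subgroup of that ordering.

One pass turns any feasible subgroup into one of the prescribed form, with no loss of deviation. Repeating the pass while the deviation strictly increases must terminate, because there are finitely many filled subgroups. We do not claim that this iteration ends at a global optimum.

**Binary targets.** If $Y\in\{0,1\}$ and $p_i=P_i(\{1\})$, then $c_i=p_i\log r_Q(1)+(1-p_i)\log r_Q(0)$ is a monotone function of $p_i$, whatever $Q$ is. Fix an ordering by nonincreasing $p_i$. Step 2 can always use this ordering or its reverse, so at every $\alpha$ the better of these two filled subgroups is optimal. This is the support-constrained counterpart of the sorting rule in [2].

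## 5 Conclusion

The structure theorem for KL-optimal subgroups follows from two comparisons. No feasible subgroup has a higher mean score than the top $\alpha$ of the population, and the mean score of a subgroup never exceeds its deviation. The one fractional atom is the atom at which the filling stops.

**Limitations and future work.** As in [1], the results concern population distributions and assume that the partition-based model holds exactly. For general targets, the proof does not identify the best ordering. We have not tested the step of Section 4 on estimated partitions.

## References

[1] L. Yang, Q. Huang, N. van Stein, T. Bäck, M. van Leeuwen, and Z. Li. Optimal subgroup discovery at every support threshold. arXiv:2611.03053, 2026.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] P. A. Chou. Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):340–354, 1991.

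[4] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas. Minimum impurity partitions. *Annals of Statistics*, 20(3):1637–1646, 1992.

[5] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

[6] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

[7] M. Li, D. Mittal, H. Namkoong, and S. Xia. Evaluating model performance under worst-case subpopulations. arXiv:2407.01316, 2024.

[8] D. B. Neill. Fast subset scan for spatial pattern detection. *Journal of the Royal Statistical Society B*, 74(2):337–360, 2012.

[9] F. Lemmerich, M. Atzmueller, and F. Puppe. Fast exhaustive subgroup discovery with numerical target concepts. *Data Mining and Knowledge Discovery*, 30(3):711–762, 2016.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

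## A Proofs of the main results

Given a subgroup $Q$, define the scores $c_i=\int\log r_Q\,dP_i$. They lie in $[-\infty,\infty)$ because $r_Q$ is bounded. By (1) and Gibbs' inequality, every subgroup $R$ satisfies

$$
\sum_i w_i(R)\,c_i=\int\log r_Q\,dP_R\;\le\;d(R),\qquad\text{with equality if and only if }P_R=P_Q. \tag{2}
$$

For completeness, here is the standard proof of Gibbs' inequality. We have $r_R>0$ almost surely under $P_R$, so $\log u\le u-1$ gives

$$
\int\log r_Q\,dP_R-d(R)=\int\log\frac{r_Q}{r_R}\,dP_R\le\int\frac{r_Q}{r_R}\,dP_R-1=P_Q(r_R>0)-1\le0 .
$$

Equality holds exactly when $r_Q=r_R$ holds $P_Y$-almost everywhere on $\{r_R>0\}$ and $P_Q$ has no mass outside that set, that is, when $P_Q=P_R$.

**Theorem 3.4 (restated).** *For every feasible $Q$ there is a filled subgroup $G$ with $d(Q)\le d(G)$. Consequently some optimal subgroup has mass $\alpha$ and consists of whole atoms and at most one fractional atom.*

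*Proof.* Number the atoms so that the scores of $Q$ satisfy $c_1\ge\dots\ge c_m$. Let $G=S_1\cup\dots\cup S_{k-1}\cup S_k'$ be the filled subgroup of this ordering.

Since $\mu(Q)\ge\alpha>\pi_1+\dots+\pi_{k-1}$, some $j\ge k$ has $w_j(Q)>0$. As $\sum_i w_i(Q)c_i=d(Q)$ is finite, it follows that $c_k\ge c_j>-\infty$. Now

$$
d(Q)-c_k=\sum_i w_i(Q)(c_i-c_k)\;\le\;\sum_{i<k}\frac{\pi_i}{\alpha}(c_i-c_k)=\sum_i w_i(G)(c_i-c_k)\;\le\;d(G)-c_k .
$$

The first inequality drops the nonpositive terms $i\ge k$ and uses $w_i(Q)\le\pi_i/\alpha$ in the others. The equality after it holds because $w_i(G)=\pi_i/\alpha$ for $i<k$ and $w_i(G)=0$ for $i>k$. The last inequality is (2).

Hence $d(Q)\le d(G)$. The filled subgroups are feasible and finite in number, so one of largest deviation is optimal. It has the stated form and mass by definition. ∎

**Corollary 3.5 (restated).** *If $P_1,\dots,P_m$ are pairwise distinct, every optimal subgroup has at most one fractional atom.*

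*Proof.* Let $Q$ be feasible with two fractional atoms $S_i$ and $S_j$, named so that $c_i\ge c_j$. Both scores are finite, since both atoms have positive weight in $Q$. For small $\varepsilon>0$, divisibility gives a subgroup $R$ with $\mu(R)=\mu(Q)$ and with the weights of $Q$, except that $w_i$ is raised and $w_j$ lowered by $\varepsilon$. Then $P_R-P_Q=\varepsilon(P_i-P_j)\ne0$, so (2) is strict:

$$
d(R)>\sum_l w_l(R)\,c_l=d(Q)+\varepsilon(c_i-c_j)\ge d(Q).
$$

Thus $Q$ is not optimal. ∎
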